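# HOW FAST MAY THE STEP SIZES OF ADAPTIVE PROJECTION AND CONTRACTION METHODS GROW?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Qin proved the strong convergence of four inertial projection and contraction algorithms for Lipschitz pseudomonotone variational inequalities, with step sizes that may increase by summable amounts. We study how far summability can be relaxed when the anchoring weights are $O(1/n)$. In the negative results, the viscosity mapping is a multiple of the identity. For pseudomonotone operators no relaxation is possible: every nonsummable choice fails on some problem. For monotone operators the algorithms separate. The two that project onto a half-space still need summability, even for smooth convex minimization in $\ell^2$. The other two converge if the total growth allowed in $n$ steps is at most $\exp(c\sqrt{\log n})$ with $c$ small and the additive increments are $O(n^{-1/4})$. They can fail if this growth exceeds $\exp(C\sqrt{\log n})$ infinitely often with $C$ large.

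**Keywords.** Counterexample; Non-monotonic step size; Projection and contraction method; Pseudomonotone operator; Variational inequality.

## 1. Introduction

Consider a real Hilbert space $\mathscr H$, a nonempty closed convex set $\mathscr X\subset\mathscr H$, and an operator $Q:\mathscr H\to\mathscr H$. We are concerned with the problem

$$\text{find } b^*\in\mathscr X\text{ such that }\langle Qb^*,b-b^*\rangle\ge0,\quad\forall b\in\mathscr X, \tag{VIP}$$

whose solution set we call $\Omega$. The extragradient method [1] projects onto $\mathscr X$ twice per iteration. The projection and contraction method [2] replaces the second projection by an explicit correction, and the variant in [3] replaces it by a projection onto a half-space.

If the Lipschitz constant is unknown, a line search can be avoided by using the last observed difference quotient of $Q$. The rule of Yang and Liu [4] does so with nonincreasing step sizes, and Liu and Yang [5] allowed summable increases. Tan and Qin [6] admitted both multiplicative and additive increases. After rescaling, their rule is

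$$s_{n+1}=\min\Big\{\frac{\sigma\alpha_n\|a_n-g_n\|}{\|Qa_n-Qg_n\|},\ \xi_ns_n+\rho_n\Big\}, \tag{1.1}$$

where $a_n,g_n$ are the points at which $Q$ is evaluated, $\sigma\in(0,1)$, and the first entry is omitted if $Qa_n=Qg_n$. They combined it with both corrections, each in a Mann-type and a viscosity-type version, and proved strong convergence under the condition

$$\textstyle\sum_n(\xi_n-1)<\infty,\qquad\sum_n\rho_n<\infty. \tag{1.2}$$

The quotient in (1.1) is used one iteration late, so an individual step may be too long. Condition (1.2) ensures that this happens only finitely often. Summable growth also appears in the recent convergence results [7, 8], and another non-monotonic extragradient rule is studied in [9]. On the other hand, golden ratio and reflected methods for monotone problems admit much faster growth [10, 11, 12]. These results concern other iterations, and we know of none that answers the following question. *How much step size growth do the four algorithms of [6] tolerate, and is it the same for the two corrections?*

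The answer is expressed through the largest step sizes that (1.1) permits:

$$\Lambda_1=s_1,\qquad\Lambda_{n+1}=\xi_n\Lambda_n+\rho_n,\qquad\Theta=\limsup_{n\to\infty}\frac{\log\Lambda_n}{\sqrt{\log n}}.$$

Condition (1.2) holds exactly when $\{\Lambda_n\}$ is bounded. We assume that the anchoring weights are $O(1/n)$ and, in the negative results, that the viscosity mapping is $\kappa I$ with $0\le\kappa<1$. Both assumptions hold in the experiments of [6]. We prove the following.

1. On the pseudomonotone problems of [6], condition (1.2) is necessary for each of the four algorithms (Theorem 3.4). No regularity of $\{\xi_n\}$ or $\{\rho_n\}$ is assumed.
2. With the half-space correction, (1.2) is necessary already for gradients of smooth convex functions on $\ell^2$ (Theorem 3.2).
3. With the explicit correction, (1.2) is not necessary for monotone Lipschitz operators. Strong convergence holds if $\Theta$ is below a positive constant and $\rho_n=O(n^{-1/4})$ (Theorem 3.1). It can fail if $\Theta>\sqrt{2\log(1/\sigma)}$ (Theorem 3.2). Thus the scale $\sqrt{\log n}$ is sharp, although the two constants do not match.

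The convergence proof compares the iterates with a proximal point sequence, in the spirit of nonlinear semigroup theory [13]. It then uses sums over final segments, an idea familiar from last-iterate analysis [14]. The counterexamples follow the resisting oracle principle [15]: the operator is changed only where the algorithm has not yet evaluated it.

Section 2 recalls standard facts, and Section 3 contains the theorems and their proofs. Section 4 applies them to concrete parameter sequences. Section 5 lists what remains open.

## 2. Preliminaries

The metric projection onto a nonempty closed convex set $K$ is nonexpansive and satisfies

$$\langle b-P_Kb,\ z-P_Kb\rangle\le0,\quad\forall z\in K. \tag{2.1}$$

The operator $Q$ is *monotone* if $\langle Qa-Qb,a-b\rangle\ge0$ for all $a,b$. It is *pseudomonotone* if $\langle Qb,a-b\rangle\ge0$ implies $\langle Qa,a-b\rangle\ge0$. We write $t_+=\max\{t,0\}$. The letters $c,C$ denote positive constants that may change from line to line.

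**Lemma 2.1** ([16])**.** *Let $Q$ be monotone and continuous, and let $N_{\mathscr X}$ be the normal cone. Then $A=Q+N_{\mathscr X}$ is maximally monotone, $\Omega=A^{-1}0$, and the graph of $A$ is sequentially weak-strong closed. If $w\in Ay$, $t>0$, and $y'=(I+tA)^{-1}y$, then $(y-y')/t$ belongs to $Ay'$ and has norm at most $\|w\|$.*

**Lemma 2.2** ([17])**.** *Let $x_n,z_n\ge0$ and $t_n\in[0,1]$ satisfy $x_{n+1}\le(1-t_n)x_n+t_ny_n+z_n$. If $\sum t_n=\infty$, $\limsup y_n\le0$, and $\sum z_n<\infty$, then $x_n\to0$.*

## 3. Main Results

### 3.1. The algorithms and two basic estimates

We write the four algorithms of [6] as one scheme.

---

**Algorithm 3.1**

**Initialization:** Fix $\phi>0$, $s_1>0$, $\sigma\in(0,1)$, $\gamma\in(0,2)$, and $b_0,b_1\in\mathscr H$. Choose correction (H) or (E).

**Step 1.** Put $a_n=b_n+\phi_n(b_n-b_{n-1})$, where $\phi_n=\min\{\phi,\varepsilon_n/\|b_n-b_{n-1}\|\}$ and $\varepsilon_n/0=\infty$.

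**Step 2.** Put $g_n=P_{\mathscr X}(a_n-s_nQa_n)$, and define $s_{n+1}$ by (1.1).

**Step 3.** Put $v_n=a_n-g_n-s_n(Qa_n-Qg_n)$, $\ \omega_n=\langle a_n-g_n,v_n\rangle/\|v_n\|^2$, and

$$\text{(H)}\quad d_n=P_{H_n}(a_n-\gamma\omega_ns_nQg_n)\qquad\text{or}\qquad\text{(E)}\quad d_n=a_n-\gamma\omega_nv_n,$$

where $H_n=\{z:\langle a_n-s_nQa_n-g_n,z-g_n\rangle\le0\}$.

**Step 4.** Put $u_n=a_n+\tau_n(d_n-a_n)$ and $b_{n+1}=\chi_nf(u_n)+(1-\chi_n)u_n$.

---

In the notation of [6], $s_n=\beta\lambda_n$, $\sigma=\beta\mu$, and our $\rho_n$ is $\beta$ times theirs. Their Algorithms 3.1 and 3.3 use (H) with $\gamma=\eta/\beta$, and their Algorithms 3.2 and 3.4 use (E) with $\gamma=\eta$. The viscosity versions have $\tau_n=1$. The Mann versions have $f=0$, and our $\tau_n$ is theirs divided by $1-\chi_n$.

The problems considered in [6] satisfy the following conditions.

- **(C1)** $\Omega\ne\emptyset$.
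- **(C2)** $Q$ is pseudomonotone and $L$-Lipschitz on $\mathscr H$, and sequentially weakly continuous on $\mathscr X$.

The next two conditions are assumed throughout.

- **(C3)** $1\le\alpha_n\to1$, $\ \xi_n\ge1$, $\ \rho_n\ge0$, and $\tau_n\in[\tau,1]$ for some $\tau>0$.
- **(C4)** $f$ is a $\kappa$-contraction, $\chi_n\in(0,1)$, $\ \sum\chi_n=\infty$, $\ \chi_n=O(1/n)$, and $0<\varepsilon_n=o(\chi_n)$.

The intended limit is the point $b^*=P_\Omega f(b^*)$. If $v_n=0$, then $g_n\in\Omega$ and the algorithm stops. Convergence statements concern runs that never stop, and none of our counterexamples stops.

Put $r_n=\|a_n-g_n\|$, $\ \theta_n=\gamma\tau_n$, and $\vartheta=\sup_n|1-\theta_n|<1$. Put also $\bar\sigma=(1+\sigma)/2$ and $\sigma_0=\frac12\log(\bar\sigma/\sigma)$. We call step $n$ *good* if $s_n\|Qa_n-Qg_n\|\le\bar\sigma r_n$, and *bad* otherwise. We call it *free* if $s_{n+1}=\xi_ns_n+\rho_n$. The points $a_1,g_1,a_2,g_2,\dots$, in this order, are the *query points*.

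**Lemma 3.1.** *Let $Q$ be $L$-Lipschitz and put $\underline s=\min\{s_1,\sigma/L\}$. Then $\underline s\le s_n\le\Lambda_n$. If steps $m,\dots,n-1$ are free, then $s_n\ge(s_m/\Lambda_m)\Lambda_n$. For large $m$, the number $J$ of bad steps in $[m,n]$ satisfies*

$$\sigma_0(J-1)\le\log(\Lambda_n/\underline s)+\underline s^{-1}\textstyle\sum_{k=m}^{n-1}\rho_k. \tag{3.1}$$

*In particular, at most $C\Lambda_n$ of the first $n$ steps are bad, where $C$ depends only on $L$ and the parameters.*

*Proof.* The first two assertions follow by induction. Every step satisfies $s_{k+1}\le\xi_ke^{\rho_k/\underline s}s_k$. For large $k$, a bad step satisfies $s_{k+1}\le(\sigma\alpha_k/\bar\sigma)s_k\le e^{-\sigma_0}s_k$. Multiplying these inequalities and using $s_m\xi_m\cdots\xi_{n-1}\le\Lambda_n$ gives (3.1). The last assertion follows because $\sum_{k<n}\rho_k\le\Lambda_n$. □

**Lemma 3.2.** *If $s_n\|Qa_n-Qg_n\|\le\epsilon r_n$ with $\epsilon<1$, then*

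$$(1-\epsilon)r_n\le\|v_n\|\le(1+\epsilon)r_n,\qquad\frac{1-\epsilon}{(1+\epsilon)^2}\le\omega_n\le\frac1{1-\epsilon}.$$

*For either correction, a good step satisfies*

$$\|u_n-z\|^2\le\|a_n-z\|^2-cr_n^2-2\theta_n\omega_ns_n\langle Qg_n,g_n-z\rangle,\quad\forall z\in\mathscr X. \tag{3.2}$$

*Proof.* The first bounds follow from $\|v_n-(a_n-g_n)\|\le\epsilon r_n$. The rest is the usual computation [2, 3, 6], in which we omit the index $n$. For $x\in H\supset\mathscr X$, we have $s\langle Qg,x-g\rangle\ge\langle v,x-g\rangle$.

For (E), the choice $x=z$ gives $\langle v,a-z\rangle\ge\omega\|v\|^2+s\langle Qg,g-z\rangle$. For (H), the choice $x=d$ gives $s\langle Qg,d-g\rangle\ge\omega\|v\|^2-\langle v,a-d\rangle$, while (2.1) gives

$$\|d-z\|^2\le\|a-z\|^2-\|a-d\|^2-2\gamma\omega s\langle Qg,d-z\rangle.$$

In both cases,

$$\|d-z\|^2\le\|a-z\|^2-\gamma(2-\gamma)\omega^2\|v\|^2-2\gamma\omega s\langle Qg,g-z\rangle.$$

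Convexity of the squared norm now yields (3.2). □

**Remark 3.1.** With (E), even a bad step satisfies $\|u_n-a_n\|\le2r_n$, because $\|\omega_nv_n\|\le r_n$. With (H), a negative $\omega_n$ can produce a displacement of order $s_n\|Qb^*\|$ however small $r_n$ is. This difference will separate the two corrections.

### 3.2. The explicit correction for monotone operators

Without (1.2), there may be infinitely many bad steps. We control their total effect through a bound on every residual $r_n$.

**Lemma 3.3.** *There is $\Theta_0>0$, depending only on $\sigma,\gamma,\tau$, with the following property. Let $Q$ be monotone and $L$-Lipschitz, let* (C1) *hold, and use* (E)*. If $\Theta<\Theta_0$ and $\rho_n=O(n^{-1/4})$, then*

$$r_n\le CD_nn^{-p}\quad\text{for some }p>0,\qquad\text{where }D_n=1+\max_{k\le n}\|a_k-b^*\|.$$

*Proof.* Fix a large $n$, put $T=\lfloor n^{1/4}\rfloor$, and consider the window $[n-T,n]$. By (3.1), it contains $J\le\sigma_0^{-1}\log\Lambda_n+C$ bad steps. Since $f-I$ is 2-Lipschitz, we have $\|b_{k+1}-u_k\|\le2\chi_k\|f(b_{k+1})-b_{k+1}\|$ when $\chi_k\le1/4$. Hence

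$$\|a_{k+1}-u_k\|\le\delta:=CD_n/n,\qquad n-T\le k<n. \tag{3.3}$$

Let $A=Q+N_{\mathscr X}$, so that $v_k\in s_kAg_k$. Take $m$ in the window, a point $y_m$, and $w\in Ay_m$. For $k\ge m$, put $y_{k+1}=(I+\theta_k\omega_ks_kA)^{-1}y_k$ at good steps and $y_{k+1}=y_k$ at bad steps. Write $\Delta_k=\|a_k-y_k\|$. Let $M_k=1$ at good steps and $M_k=M:=5(2+L\Lambda_n)$ at bad steps. We claim that

$$\|u_k-y_{k+1}\|^2+c_1r_k^2\le M_k^2\big(\Delta_k^2+C_1s_k^2\|w\|^2\big), \tag{3.4}$$

where $c_1\le1\le C_1$ depend only on $\sigma,\gamma,\tau$.

At a good step, put $h=\theta_k\omega_kv_k$ and $z=y_k-y_{k+1}$. Monotonicity gives $\langle h-z,g_k-y_{k+1}\rangle\ge0$. Expanding $u_k-y_{k+1}=(a_k-y_k)-(h-z)$, we obtain

$$\begin{aligned}\|u_k-y_{k+1}\|^2&\le\Delta_k^2-2\langle h-z,a_k-g_k\rangle+\|h\|^2-\|z\|^2\\&\le\Delta_k^2-\theta_k(2-\theta_k)\omega_k^2\|v_k\|^2+2r_k\|z\|.\end{aligned}$$

By Lemma 2.1, $\|z\|\le\theta_k\omega_ks_k\|w\|$. Thus (3.4) follows from Lemma 3.2 and Young's inequality.

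At a bad step, take $w_k\in Ay_k$ with $\|w_k\|\le\|w\|$. Since $y_k=P_{\mathscr X}(y_k-s_kQy_k+s_kw_k)$, we have $r_k\le(2+Ls_k)\Delta_k+s_k\|w\|$. Together with $\|u_k-y_k\|\le\Delta_k+2r_k$, this proves (3.4).

Next, define the weights

$$W_{n-T-1}=1,\qquad W_k=W_{k-1}M_k\max\{1,s_k/s_{k-1}\}.$$

Then $W_n\le C\Lambda_nM^J$, and $M_ks_k/W_k\le s_m/W_m$ for $k>m$. By (3.3), the numbers $x_k=(M_k\Delta_k/W_k)^2$ satisfy

$$x_{k+1}\le(1+1/T)\big(\|u_k-y_{k+1}\|^2/W_k^2+T\delta^2\big),\qquad m\le k<n.$$

Divide (3.4) by $W_k^2(1+1/T)^{k-m}$ and sum over $k$. Since $(1+1/T)^T\le3$, the result is

$$\frac{c_1}3\sum_{k=m}^n\frac{r_k^2}{W_k^2}\le x_m+(n-m+1)\Big(C_1\frac{M_m^2s_m^2\|w\|^2}{W_m^2}+T\delta^2\Big). \tag{3.5}$$

Put $E_m=\sum_{k=m}^n(r_k^2/W_k^2+T\delta^2)$. Taking $m=n-T$, $y_m=b^*$, and $w=0$ in (3.5) gives $E_{n-T}\le CD_n^2$. If $m<n$ is good, we take instead $y_m=g_m$ and $w=v_m/s_m$, and obtain

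$$E_m\le C_2(n-m+1)(E_m-E_{m+1}),$$

where $C_2\ge1$ depends only on $\sigma,\gamma,\tau$. If $m$ is bad, we use $E_{m+1}\le E_m$. It follows that

$$\frac{r_n^2}{W_n^2}\le E_n\le E_{n-T}\exp\Big(J-\frac1{C_2}\sum_{i=2}^{T+1}\frac1i\Big)\le CD_n^2e^JT^{-1/C_2}.$$

Therefore $r_n\le CD_n\Lambda_n(eM)^Jn^{-1/(8C_2)}$. Since $\log\big(\Lambda_n(eM)^J\big)\le(\Theta^2/\sigma_0+o(1))\log n$, we may take $\Theta_0=\sqrt{\sigma_0/(8C_2)}$. □

**Theorem 3.1.** *Let $Q$ be monotone and Lipschitz, and let* (C1) *hold. If $\Theta<\Theta_0$ and $\rho_n=O(n^{-1/4})$, then Algorithm 3.1 with correction* (E) *converges strongly to $b^*$.*

*Proof.* Let $\iota_n=Cn^{-p}$ at bad steps and $\iota_n=0$ at good steps. Only $n^{o(1)}$ of the first $n$ steps are bad, so summation over dyadic blocks gives $\sum\iota_n<\infty$. By (3.2), Remark 3.1, and Lemma 3.3,

$$\|u_n-b^*\|\le\|b_n-b^*\|+\varepsilon_n+\iota_nD_n. \tag{3.6}$$

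With $t_n=(1-\kappa)\chi_n$, there is thus $S\ge1$ such that

$$\|b_{n+1}-b^*\|\le(1-t_n)\|b_n-b^*\|+t_nS+\iota_nD_n.$$

The numbers $B_n=\max\{S,\|b_1-b^*\|,\dots,\|b_n-b^*\|\}$ satisfy $B_{n+1}\le(1+C\iota_n)B_n$, so they are bounded. Lemma 3.3 now gives $r_n\to0$.

Since $v_n/s_n\in Ag_n$ and $\|v_n\|/s_n\le(L+1/\underline s)r_n$, all weak cluster points of $\{b_n\}$ belong to $\Omega$. By (2.1), $\limsup\langle f(b^*)-b^*,b_{n+1}-b^*\rangle\le0$. Finally, (3.6) gives

$$\|b_{n+1}-b^*\|^2\le(1-t_n)\|b_n-b^*\|^2+2\chi_n\langle f(b^*)-b^*,b_{n+1}-b^*\rangle+C\varepsilon_n+C\iota_n,$$

and Lemma 2.2 applies. □

### 3.3. Counterexamples from convex minimization

From now on, $f=\kappa I$, $b_0=b_1=0$, and $\Lambda_n\to\infty$. Replacing $\chi_n$ by $(1-\kappa)\chi_n$, we may assume in the proofs that $f=0$.

Let $\mathscr H\cong\ell^2$ have the orthonormal basis $\{e_j\}_{j\ge1}\cup\{h_i\}_{i\ge1}$, and write $z(j)=\langle z,e_j\rangle$. Choose $n_j$ such that $\varepsilon_n\le\chi_n2^{-j}/j$ for all $n\ge n_j$. Then choose integers $N_j$ such that

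$$N_j\ge\max\{j^j,\ n_j(1+2\phi)^{n_j}\},\qquad N_{j+1}\ge j^2N_j,\qquad\frac{\log\Lambda_{N_j}}{\sqrt{\log N_j}}\to\Theta.$$

Define

$$\mathscr X=\{z:z(j)\le2^{-j}\ \forall j\},\qquad b^*=\sum_j2^{-j}e_j,\qquad Q_0=-\sum_j\nu_je_j,\qquad\nu_j=\frac{2^{-j}}{jN_j\Lambda_{N_j}}.$$

The *wall* at $z_0$ with normal $w$ and height $y>0$ is the operator

$$z\mapsto\min\{y,\ (y+\langle w,z-z_0\rangle)_+\}\,w.$$

It is the gradient of a nonnegative convex function that is zero wherever the wall vanishes. Our operators are sums of the constant $Q_0$ and finitely or countably many walls, each vanishing near $b^*$. The $i$th normal is $\epsilon_i\ell_i-h_i$, where $0<\epsilon_i\le1$ and the $\ell_i$ are unit vectors with finite, pairwise disjoint supports.

By Bessel's inequality, such a sum converges and is the 4-Lipschitz gradient of a convex function. Each of its coordinates depends on finitely many coordinates of $z$, so it is sequentially weakly continuous. The point $b^*$ is a solution, and every solution has the same $e_j$-coordinates. Thus (C1) and (C2) hold, and $b^*=P_\Omega0$.

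Suppose that $e=h_i$, or that $e=e_j$ and $g_n(j)<2^{-j}$. Then $e$ is orthogonal to the normal of $H_n$, and both corrections give

$$\langle b_{n+1},e\rangle=(1-\chi_n)\langle a_n-\theta_n\omega_ns_nQg_n,e\rangle. \tag{3.7}$$

If there are finitely many walls, induction on $n$ shows that $a_n(j)=O(\nu_j)$ as $j\to\infty$. Hence $v_n(j)=-s_n\nu_j\ne0$ for large $j$, and the run never stops.

We say that a query point $z$ is *exposed with margin $m$ in the unit direction $\ell$* if $\langle\ell,z-z'\rangle\ge m$ for $z'=b^*$ and for every earlier query point $z'$. A wall can be placed at such a point without changing the earlier iterations.

**Lemma 3.4.** *Suppose that $Q$ has finitely many walls and $b_n\to b^*$. For every large $j$, a query point of some step $n\ge N_j$ is exposed with margin $N_j^{-1-o(1)}$ in the direction $\ell=(e_j-2e_{j+1})/\sqrt5$. Moreover, $s_n\ge c\Lambda_{N_j}$, with $c$ independent of $j$.*

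*Proof.* Let $\mathcal I$ be the finite set of basis vectors occurring in the normals. For small $\delta>0$, all walls vanish on

$$U=\{z:|\langle z-b^*,e\rangle|\le\delta\ \ \forall e\in\mathcal I\}.$$

The coordinatewise formula for $P_{\mathscr X}$ shows that

$$a_n\in U\ \Longrightarrow\ g_n\in U. \tag{3.8}$$

Thus, for large $n$, we have $Qa_n=Qg_n=Q_0$, the step is free, and $\omega_n=1$. In particular, $\{\omega_n\}$ is bounded and $s_n\ge c\Lambda_n$.

Let $j$ be large. For $n\le N_j$, as long as $g_n(j)<2^{-j}$, formula (3.7) gives

$$|b_{n+1}(j)|\le(1-\chi_n)|a_n(j)|+C2^{-j}/(jN_j).$$

For $n\le n_j$, use $|a_n(j)|\le(1+2\phi)\max\{|b_n(j)|,|b_{n-1}(j)|\}$. For $n\ge n_j$, use $|a_n(j)|\le|b_n(j)|+\chi_n2^{-j}/j$. By the choice of $N_j$, induction shows that every query point of the first $N_j$ steps satisfies

$$|z(j)|\le C2^{-j}/j. \tag{3.9}$$

Suppose that $g_n(j)<2^{-j-1}$ for all $n\in[N_j,j^2N_j]$. Then also $a_n(j)<2^{-j-1}$, and (3.7) gives

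$$b_{n+1}(j)\ge b_n(j)+2^{-j}\big(c/(jN_j)-2\chi_n\big).$$

The total increase is at least $2^{-j}(cj-C\log j)$, which is impossible for large $j$. Hence $g_n(j)\ge2^{-j-1}$ for some $n$ in this interval.

Now apply (3.9) to $j$ and $j+1$. The running maximum of $\langle\ell,z\rangle$ over the query points increases by at least $2^{-j}/10$ between steps $N_j$ and $j^2N_j$. One query point therefore increases it by at least $2^{-j}/(20j^2N_j)=N_j^{-1-o(1)}$. Since $\langle\ell,b^*\rangle=\langle\ell,a_1\rangle=0$, this point is exposed. □

The next lemma amplifies this small margin into a large displacement.

**Lemma 3.5.** *Use either* (H)*, or* (E) *with $\Theta>\sqrt{2\log(1/\sigma)}$. Suppose that $Q$ has finitely many walls and $b_n\to b^*$. Given $R$ and $n_0$, one can add finitely many walls, vanishing at all query points of the first $n_0$ steps, so that $\|b_n\|\ge R$ for some $n>n_0$.*

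*Proof.* Fix a small $\epsilon>0$ and put $S=\epsilon^{-14}$. Apply Lemma 3.4 with a large $j$, and write $N=N_j$. The symbol $o(1)$ refers to $j\to\infty$.

The new normals will involve no vector of $\mathcal I$, so (3.8) remains valid. We describe the construction under the assumptions $a_n\in U$ and $s_n\ge S$, and verify them afterwards. The old walls then vanish at $a_n$ and $g_n$. We write $h,h'$ for the next two unused vectors $h_i$. All points computed so far are orthogonal to them.

*The amplification step.* Suppose that $a_n$ is exposed with margin $m$ in the direction $\ell$, and that the new walls added so far have total height at most $\epsilon^8m$. Put $\varrho=\|a_n-P_{\mathscr X}(a_n-s_nQ_0)\|$. Choose $y\in\{\epsilon^3m,\epsilon^6m\}$ such that $t=s_ny$ lies outside the interval $(\epsilon\varrho,\epsilon^{-2}\varrho)$.

Add the wall at $a_n$ with normal $\epsilon^2\ell-h$ and height $y$. Since $y<\epsilon^2m$, it vanishes near $b^*$ and at all earlier query points. With absolute constants in $O(\cdot)$, we now have

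$$g_n=P_{\mathscr X}(a_n-s_nQ_0)+th+O(\epsilon^2t),\qquad\langle g_n,h\rangle=t.$$

Add the wall at $g_n$ with normal $h-h'$ and height $\epsilon y$. Since $\epsilon y<t$, it vanishes near $b^*$ and at all query points before $g_n$.

*Case 1: $t\le\epsilon\varrho$.* Here $s_n\|Qa_n-Qg_n\|\le(1+O(\epsilon))t\le2\epsilon r_n$. The step is good, $1/2\le\omega_n\le2$, and $s_{n+1}\ge s_n$.

*Case 2: $t\ge\epsilon^{-2}\varrho$.* Here $a_n-g_n=-th+O(\epsilon^2t)$, so the wall placed at $a_n$ vanishes at $g_n$. Consequently,

$$s_n(Qa_n-Qg_n)=-th-\epsilon t(h-h')+O(\epsilon^2t),\qquad v_n=\epsilon t(h-h')+O(\epsilon^2t),$$

and therefore

$$\omega_n=-\frac{1+O(\epsilon)}{2\epsilon},\qquad s_{n+1}\ge(1-O(\epsilon))\,\sigma s_n.$$

In both cases, (3.7) gives $\langle a_{n+1},h'\rangle=(1+\phi_{n+1})(1-\chi_n)\theta_n\omega_n\epsilon t$. For $\epsilon\le\gamma\tau/4$, the point $a_{n+1}$ is thus exposed in one of the directions $\pm h'$ with margin

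$$m'=\epsilon^8s_nm\ge\epsilon^{-6}m. \tag{3.10}$$

The new walls now have total height at most $\epsilon^2m\le\epsilon^8m'$, so the step can be repeated.

*The start.* If Lemma 3.4 exposes $a_n$, we begin at once. If it exposes $g_n$ with margin $m$, then $r_n\ge m$. In that case we first add the wall at $g_n$ with normal $\ell-h$ and height $\epsilon m/s_n$. The conclusions of Case 1 hold, and $a_{n+1}$ is exposed in the direction $h$ with margin $\epsilon^2m$. The height requirement is also met. Either way, amplification begins with margin $N^{-1-o(1)}$ and step size at least $c\Lambda_N\ge S$.

*Correction* (H). During steps of Case 1 the step size does not decrease, and (3.2) gives $\|b_{n+1}-b^*\|\le\|b_n-b^*\|+C/N$. Hence $a_n=b^*+o(1)\in U$ for up to $\lceil2\log N\rceil$ such steps. The margin is at most $\|a_n-b^*\|$, so (3.10) forces Case 2 to occur within this time.

At its first occurrence, $y=o(1)$. The normal of $H_n$ is then $-s_n(Q_0+o(1))$, whereas

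$$a_n-\gamma\omega_ns_nQg_n-g_n=\gamma|\omega_n|s_n(Q_0+o(1)).$$

The point to be projected therefore lies in $H_n$ already. Thus $\|u_n-a_n\|\ge c\Lambda_N$, and $\|b_{n+1}\|\ge R$ for large $j$.

*Correction* (E). Choose a finite $\Theta'\in(0,\Theta)$ and $\sigma'\in(0,\sigma)$ with $\Theta'^2>2\log(1/\sigma')$. Take $\epsilon$ so small that $s_{n+1}\ge\sigma's_n$ in both cases. For large $j$, the initial step size is at least $S\exp(\Theta'\sqrt{\log N})$. The step size thus remains at least $S$ for

$$K=\big\lfloor\Theta'\sqrt{\log N}/\log(1/\sigma')\big\rfloor$$

steps. By (3.10), these steps multiply the margin by at least

$$\exp\big(\tfrac12K\Theta'\sqrt{\log N}\big)=N^{\Theta'^2/(2\log(1/\sigma'))-o(1)}.$$

The final margin tends to infinity with $j$, and hence so does the norm of the final iterate.

It remains to check that $a_n\in U$ during these $K$ steps. By (3.7), the coordinates along $h_i\in\mathcal I$ remain $o(1)+O(K/N)$. For $e_i\in\mathcal I$, put $x_n=|a_n(i)-2^{-i}|$, and note that $v_n(i)=a_n(i)-g_n(i)$. In the original run, eventually $g_n(i)=2^{-i}$ and $\omega_n=1$. This gives $x_{n+1}\le\vartheta x_n+C/n$, so $x_n=O(1/n)$. During the new steps, $|\omega_n|\le1/\epsilon$ and $|v_n(i)|\le2x_n$, so $x_{n+1}\le Cx_n+C/N$. Since $K=O(\sqrt{\log N})$, induction gives $x_n\le C^{K+2}/N=o(1)$, as required. □

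**Theorem 3.2.** *Let $f=\kappa I$. Suppose that either*

1. *correction* (H) *is used and* (1.2) *fails, or*
2. *correction* (E) *is used and $\Theta>\sqrt{2\log(1/\sigma)}$.*

*Then there is a problem in $\ell^2$ satisfying* (C1) *and* (C2)*, with $Q$ the 4-Lipschitz gradient of a convex function, on which Algorithm 3.1 started at $0$ never stops and does not converge strongly to $b^*$.*

*Proof.* Start with $Q_0$ and apply Lemma 3.5 for $R=1,2,\dots$, each time preserving the steps already constructed. If the hypothesis $b_n\to b^*$ fails at some stage, the operator of that stage is the required example. Otherwise, add all the walls. Each step of the resulting run coincides with the same step at all sufficiently late stages. This run therefore never stops and is unbounded. □

### 3.4. A pseudomonotone counterexample in the plane

It remains to treat (E) when $\Lambda_n$ grows slowly. Take

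$$\mathscr H=\mathbb R^2,\qquad\mathscr X=\mathbb R\times\{0\},\qquad\zeta(x,y)=x+y,\qquad Qz=q(z)(1,1).$$

If $q$ has everywhere the same sign as $\zeta-p$, then $Q$ is pseudomonotone on $\mathbb R^2$ and $\Omega=\{(p,0)\}$. The run cannot stop unless a query point lies on the *zero line* $\{\zeta=p\}$.

We call such a function $q$ *admissible* if it is 2-Lipschitz, equals $(\zeta-3/2)/8$ wherever $\zeta\notin(1,2)$, and equals $k_0(\zeta-p)$ on a strip around its zero line, for some $k_0\in(0,1/8]$.

Write $a_n=(x_n,y_n)$ and $t_n=-s_nq(a_n)$. Then

$$g_n=(x_n+t_n,0),\qquad v_n=\big(s_nq(g_n),\ y_n-s_n(q(a_n)-q(g_n))\big). \tag{3.11}$$

**Lemma 3.6.** *Use* (E)*, and suppose that $\Lambda_n\to\infty$ and $\Lambda_n=n^{o(1)}$. Let $q$ be admissible, with no query point of the first $n_0$ steps on its zero line. Given $R$ and a sufficiently small $h>0$, one can modify $q$ on $\{|\zeta-p|<2h\}$ so that it remains admissible and, for some $n>n_0$, we have $\|b_{n+1}\|\ge R$ and no query point of the first $n$ steps lies on the new zero line.*

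*Proof.* Take $h$ so small that the closed strip $\{|\zeta-p|\le2h\}$ lies in $\{1<\zeta<2\}$, lies in the region where $q=k_0(\zeta-p)$, and contains no query point of the first $n_0$ steps. Enlarge $R$ so that $\|b_n\|<R$ for $n\le n_0+1$. Let $N$ be a large integer, to be chosen last. Constants may depend on $q,h,R$, but not on $N$.

Put $\nu=1/(100N\Lambda_N)$. On the strip, replace $q$ by $\psi(\zeta)$, where

$$\psi(p\pm t)=\pm\Big(\nu t+\frac{2(k_0-\nu)}h(t-h)_+^2\Big),\qquad0\le t\le2h.$$

This agrees with $q$ on the boundary, and $0<\psi'\le1/2$.

If a query point of the first $N$ steps would lie on the zero line, we first move the zero slightly. To do so, change $\psi$ on a small subinterval of $(p-h/4,p+h/4)$ containing no earlier query value of $\zeta$. Keep $\psi$ piecewise linear there, with slopes in $(0,2\nu)$, and linear near its new zero. All estimates below allow for these changes.

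If $\|b_{n+1}\|\ge R$ for some $n\le N$, we are done. Assume otherwise.

*Step 1: the step size becomes large.* Let $Z=[p-h,p+h]\times\{0\}$ and $\Delta_n=\operatorname{dist}(a_n,Z)$. On bounded sets, $|q|\ge c\operatorname{dist}(\zeta,[p-h,p+h])^2$. Since $r_n^2=t_n^2+y_n^2$, it follows that $r_n\ge c\Delta_n^2$. Moreover, $\langle Qg_n,g_n-z\rangle\ge-2\nu h^2$ for $z\in Z$, and $\|a_{n+1}-u_n\|\le C/n$. By (3.2), every good step $n<N$ satisfies

$$\Delta_{n+1}^2\le\Delta_n^2-c\Delta_n^4+C/n. \tag{3.12}$$

Fix a large $M$, independent of $N$. By Lemma 3.1, the interval $[M,2M]$ contains $\lceil\sqrt M\rceil$ consecutive good steps. One of them, say $N_1$, satisfies $\Delta_{N_1}\le N_1^{-1/10}$. Otherwise (3.12) would decrease the bounded quantity $\Delta_n^2$ by at least $cM^{1/10}$.

Whenever $M\le n\le N$ and $\Delta_n\le n^{-1/10}$, we have $|t_n|\le C\Lambda_nn^{-1/5}+1/n\le n^{-1/10}$. Hence

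$$\|Qa_n-Qg_n\|\le C(\nu+n^{-1/10})\,r_n.$$

If $n<N$, this step is good and free, and $0<\omega_n\le2$. Then (3.12) gives $\Delta_{n+1}\le(n+1)^{-1/10}$. By induction and Lemma 3.1,

$$\Delta_n\le n^{-1/10}\quad(2M\le n\le N),\qquad s_N\ge c\Lambda_N. \tag{3.13}$$

*Step 2: a strip of fixed width is left unvisited.* Let $X_n$ be the first coordinate of $b_n$. If $M$ is large enough, then for $2M\le n\le N$ the values $\zeta(a_n)$ and $\zeta(g_n)$ are within $h/100$ of $X_n$. For $n<N$, so is $X_{n+1}$. If in addition $X_n\ge p-0.9h$, then $x_n\ge1$ and $q(g_n)\ge-\nu h$, whence

$$X_{n+1}\le X_n+\varepsilon_n-\chi_n+4\Lambda_N\nu h\le X_n-\frac{\chi_n}2+\frac h{25N}.$$

Since $\sum\chi_n=\infty$, the sequence $X_n$ falls below $p-0.9h$ by a time $N_2$ independent of $N$. Afterwards it stays below $p-0.85h$ up to time $N$.

Thus at most $2N_2$ query values of $\zeta$ from the first $N$ steps lie in $[p-0.7h,p-0.3h]$. This interval contains an interval $(p',p'+4\delta)$ free of them, where $\delta=h/(10(2N_2+1))$ is independent of $N$.

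*Step 3: the iterates accelerate in this strip.* Fix a small $\epsilon>0$, depending only on $\sigma,\gamma,\tau$. Subtract from $\psi$ the function

$$\frac\epsilon{\Lambda_N}\operatorname{dist}\big(\zeta,\ \mathbb R\setminus(p',p'+4\delta)\big).$$

The first $N$ steps are unchanged. Let $K$ be an integer specified below. Because $\Lambda_n=n^{o(1)}$, there are arbitrarily large $N$ with $\Lambda_{2KN}\le2\Lambda_N$, and we use such an $N$. Write $\varsigma=N^{-1/10}$. On the interval $G=[p-h-2\varsigma,\ p'+2\delta]$, we have, for large $N$,

$$0.3\nu h\le-\psi(\zeta)\le\frac\epsilon{\Lambda_N}\big((\zeta-p')_++\varsigma\big),\qquad|\psi'|\le\frac{2\epsilon}{\Lambda_N}. \tag{3.14}$$

By (3.13), the conditions

$$x_n\ge p-h-\varsigma,\qquad|y_n|\le Y_n:=\tfrac1{10}(x_n-p')_++\varsigma \tag{3.15}$$

hold at $n=N$. We show that they pass from $n$ to $n+1$ as long as $n<2KN$ and $x_n\le p'+1.5\delta$.

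Under these assumptions $\zeta(a_n)\in G$, so $0<t_n\le22\epsilon Y_n$ and $\zeta(g_n)\in G$. Hence $\Lambda_{n+1}\|Qa_n-Qg_n\|\le8\epsilon r_n$. The step is free, $\omega_n=1+O(\epsilon)$, and $c\Lambda_N\le s_n\le2\Lambda_N$. By (3.11),

$$\begin{aligned}x_{n+1}&=x_n+\theta_n\omega_ns_n|q(g_n)|+O(1/n),\\y_{n+1}&=(1-\theta_n\omega_n)y_n+\theta_n\omega_ns_n\big(q(a_n)-q(g_n)\big)+O(1/n).\end{aligned} \tag{3.16}$$

In particular, $x_{n+1}\ge x_n-C/N$. If $x_n\le p-h-\varsigma/2$, then $|q(g_n)|\ge c\varsigma^2$, and $x_{n+1}>x_n$. This preserves the first condition in (3.15). The second is preserved because

$$|y_{n+1}|\le(\vartheta+O(\epsilon))Y_n+C/N\le Y_n-C/N\le Y_{n+1}.$$

By (3.14) and (3.16), we also have $x_{n+1}-x_n\ge c/N-C/n$, with constants independent of $K$. Choose $K$ such that $c(K-1)-C(1+\log K)>2h$. There is then a first $n\in[N,KN]$ with $x_n\ge p'+\delta$. The increments of $x$ are $O(\epsilon\delta)+O(1/N)$, so $x_n,x_{n+1},x_{n+2}\le p'+1.5\delta$.

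For $k=n,n+1$, both $\zeta(a_k)$ and $\zeta(g_k)$ lie in $[p'+\delta/2,p'+2\delta]$. On this interval, $\psi$ is affine, $\psi'\le-c/\Lambda_N$, and $|\psi|\ge c/\Lambda_N$. Therefore

$$t_k\ge c,\qquad x_{k+1}-x_k\ge c,\qquad q(a_k)-q(g_k)=|\psi'|(t_k-y_k).$$

Now (3.16) yields $y_{n+2}\ge c-C|y_{n+1}|$. Hence $|y_k|\ge c$ for some $k\in\{n+1,n+2\}$.

*Step 4: a long jump.* The point $a_k$ is separated from every earlier $g_i$ by its second coordinate. It is separated from $a_N,\dots,a_{k-1}$ by its first coordinate, and from $a_1,\dots,a_{N-1}$ by its value of $\zeta$. Thus there is a disc centered at $a_k$, of radius $m>0$ independent of $N$, which lies in $\{p'<\zeta<p'+4\delta\}$ and contains no earlier query point.

Subtract $\frac12(m-\|z-a_k\|)_+$ from $q(z)$. The function remains admissible, and $a_k$ and $s_k$ are unchanged. Now $t_k\ge c\Lambda_N$. For large $N$, we have $q(g_k)\ge t_k/16$, so $t':=s_kq(g_k)\ge t_k$. Since $a_k-g_k=(-t_k,y_k)$ and $v_k=(t',\ y_k+t_k+t')$, we obtain

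$$\|\omega_kv_k\|=\frac{|\langle a_k-g_k,v_k\rangle|}{\|v_k\|}\ge\frac{t_k}4-|y_k|.$$

Hence $\|b_{k+1}\|\ge R$ for large $N$. Every query point of steps $N+1,\dots,k$ has $\zeta\le p-0.3h$ or $\zeta>2$, so none lies on the zero line. □

**Theorem 3.3.** *Let $f=\kappa I$, and suppose that $\Lambda_n\to\infty$ and $\Lambda_n=n^{o(1)}$. There is a problem in $\mathbb R^2$ with a unique solution, satisfying* (C2)*, on which Algorithm 3.1 with correction* (E) *generates an unbounded sequence.*

*Proof.* Start with $q=(\zeta-3/2)/8$ and apply Lemma 3.6 for $R=1,2,\dots$, each time preserving the steps already constructed. Choose the closed strips to be nested, with widths tending to zero. They shrink to a line $\{\zeta=p_\infty\}$ containing no query point.

The functions are 2-Lipschitz and eventually unchanged at each point off this line. They therefore converge to a 2-Lipschitz function with the sign of $\zeta-p_\infty$. Its run contains all the constructed steps, so it never stops and is unbounded. □

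**Theorem 3.4.** *Fix one of the four algorithms of [6]. Let its parameters satisfy the hypotheses there, except possibly* (1.2)*. Assume that $\chi_n=O(1/n)$ and, in the viscosity versions, that $f=\kappa I$. Then the following are equivalent.*

1. *On every problem satisfying* (C1) *and* (C2)*, every infinite run converges strongly to $b^*$.*
2. *Condition* (1.2) *holds.*

*Proof.* The implication from 2 to 1 is [6, Theorems 3.1–3.4]. Suppose that (1.2) fails, so that $\Lambda_n\to\infty$. Theorem 3.2 gives a counterexample for (H), and also for (E) if $\Theta=\infty$. If $\Theta<\infty$, then $\Lambda_n=n^{o(1)}$ and Theorem 3.3 gives a counterexample for (E). □

## 4. Examples of Step Size Parameters

As in the experiments of [6], take $\chi_n=1/(n+1)$, $\varepsilon_n=O(n^{-2})$, $\alpha_n=1+1/n$, and $f=0.1I$ in the viscosity versions. The statements below follow from Section 3 without numerical computation.

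**Example 4.1.** Let $\xi_n=1+(n+1)^{-a}$ and $\rho_n=(n+1)^{-b}$, where $a,b>0$. The exponents used in [6] are $a=b=1.1$. If $a>1$ and $b=1$, then $\Lambda_n$ has order $\log n$ and $\Theta=0$. If $a\le1$ or $b<1$, then $\Theta=\infty$.

Table 1 shows the consequences. For the explicit correction on monotone problems, the exponent $1.1$ can be lowered to $1$ in $\rho_n$, but not in $\xi_n$.

TABLE 1. Is strong convergence to $b^*$ guaranteed under (C1) and (C2)?

| Exponents | Pseudomonotone, (H) or (E) | Monotone, (H) | Monotone, (E) |
|---|---|---|---|
| $a>1$, $b>1$ | yes | yes | yes |
| $a>1$, $b=1$ | no | no | yes |
| $a\le1$ or $b<1$ | no | no | no |

**Example 4.2.** Let $\rho_n=0$ and

$$\xi_n=1+\frac t{(n+1)\log^a(n+1)},\qquad a,t>0.$$

For the first two problem classes of Table 1, convergence is guaranteed exactly when $a>1$. For (E) on monotone problems, it is guaranteed when $a>1/2$ and can fail when $a<1/2$. At $a=1/2$ we have $\Theta=2t$, so the answer depends on the constant. Convergence holds if $t<\Theta_0/2$, and can fail if $t>\sqrt{\log(1/\sigma)/2}$.

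## 5. Conclusions

For anchoring weights $O(1/n)$ and viscosity mappings $\kappa I$, the summability condition of [6] is exact on the pseudomonotone class. On the monotone class it remains exact for the half-space correction. The explicit correction, with $\rho_n=O(n^{-1/4})$, tolerates unbounded growth, and the transition occurs when $\log\Lambda_n$ has order $\sqrt{\log n}$.

We have not closed the gap between the constants $\Theta_0$ and $\sqrt{2\log(1/\sigma)}$. Our monotone counterexamples are infinite dimensional, and we do not know whether the same thresholds hold in each fixed dimension.
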